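# The Cost of Learning with Generalized Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized subsequence function is given by a vector listing the lengths of the contiguous parts of the patterns it detects. It partitions the set of all strings, and the number $N$ of blocks is the worst-case number of examples needed by the associated string extension learner. This paper determines the order of $\log N$ for every vector as the alphabet grows. The exponent is set by the most even cut of the vector. An extra logarithmic factor appears exactly when no coordinate has equal weight on its two sides, and in all such cases the leading constant is found too. Special cases include the leading constants for the $k$-Piecewise Testable languages for all even $k$ and, by a separate argument, for $k=3$.

## 1 Introduction

A learner which attends to patterns of $k$ letters may require the letters to be adjacent, or it may allow gaps between them. Heinz (2010, §5.6) covers all such choices with the generalized subsequence functions $f_{\vec v}$. The coordinates of $\vec v$ sum to $k$ and give the lengths of the contiguous parts. Thus $\langle k\rangle$ yields factors and $\langle1,\dots,1\rangle$ yields subsequences. Each vector has a strict language class and a testable class, its boolean closure, and Heinz shows that both are identifiable in the limit from positive data. This paper asks how the placement of the gaps affects the cost of learning.

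For the strict learner it has no effect on the worst case. Each word of length at most $k$ contributes its own single grammar element, and there are no other elements. So the grammar can change up to $|\Sigma^{\le k}|$ times, whatever the vector.

For the testable learner the cost is the number $N_{\vec v}(q)$ of values of $f_{\vec v}$ over $q$ letters, and this depends strongly on the vector. Cut $\vec v$ in two, allowing an empty side, so that the larger of the two sums is as small as possible. Call that larger sum $d$. The main result is that

$$\log N_{\vec v}(q)=\begin{cases}\Theta(q^d)&\text{if some coordinate has equal sums on its two sides,}\\ (C_{\vec v}+o(1))\,q^d\log q&\text{otherwise.}\end{cases}$$

The constant $C_{\vec v}>0$ is given by a formula which can be evaluated to any precision, and often exactly.

The closest earlier work concerns $\langle1,\dots,1\rangle$, whose partition is the congruence of Simon (1975). Kátai-Urbán et al. (2012) show that here $\log N$ is $\Theta(q^{(k+1)/2})$ for odd $k$ and $\Theta(q^{k/2}\log q)$ for even $k$. The present analysis extends this to all vectors and also sharpens it. For $k=2m$ it gives $\log N\sim\frac{2}{m!}q^m\log q$. For $k=3$ it gives $\log N\sim\gamma_1q^2$, where $1/\gamma_1$ is an integral involving the joint spectral radius of two $2\times2$ matrices. No leading constant appears to have been known for any $k\ge3$. The constants for odd $k\ge5$ are not determined here.

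Other studies fix the alphabet and let $k$ grow, for subsequences (Karandikar et al., 2015) or for factors (Tan and Shallit, 2013). Day et al. (2022) study decision problems for subsequences with constrained gaps, and Lambert et al. (2021) relate the memory used by string extension learners to linguistic typology.

Notation is fixed in §2. §3 analyzes the positions at which patterns first appear in a word, and §4 uses this analysis to count blocks. §5 evaluates $C_{\vec v}$ for several families. §6 finds the constants for the vectors $\langle1,c,1\rangle$, and §7 lists what remains open.

## 2 Preliminaries

The alphabet $\Sigma$ has $q$ letters, and one of them, written $\bullet$, serves as a separator in constructions. Logarithms are natural, and $a_+=\max(a,0)$. In asymptotic statements $q\to\infty$, and implied constants depend on the vector.

A *vector* $\vec v=\langle v_1,\dots,v_m\rangle$ has positive integer coordinates. Its *weight* $k$ is their sum, and $\mathrm{rev}(\vec v)$ is its reverse. A *$\vec v$-pattern* is a tuple $x=(x_1,\dots,x_m)$ of *parts* $x_i\in\Sigma^{v_i}$. It *occurs* in $w$, written $x\sqsubseteq w$, iff $w\in\Sigma^*x_1\Sigma^*\cdots x_m\Sigma^*$.

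As in Heinz (2010), $f_{\vec v}(w)$ is the set of $\vec v$-patterns occurring in $w$ if $|w|\ge k$, and is $\{w\}$ otherwise. Words with the same value form a *block*, and $N_{\vec v}(q)$ is the number of blocks. Clearly $N_{\vec v}=N_{\mathrm{rev}(\vec v)}$. The $O(q^{k-1})$ words shorter than $k$ do not affect any estimate below and are ignored in upper bounds.

The testable class $\mathcal L^\diamond_{\vec v}$ consists of all unions of blocks. Its string extension learner starts with the empty grammar and, on reading $w$, adds the single element $f_{\vec v}(w)$. A finite set $S\subseteq L$ is a *characteristic sample* for $L$ if $L$ is the least language of the class containing $S$. Identification is from positive texts (Gold, 1967).

**Remark 1** The number $N=N_{\vec v}(q)$ measures the cost of learning in each of the usual senses. A set is shattered iff its words lie in different blocks, so $N$ is the VC dimension. A sample is characteristic for $L$ iff it meets every block of $L$, so $N$ examples always suffice and $\Sigma^*$ needs that many. The learner changes its grammar at most $N$ times. Any learner which identifies the class can be forced to make $N$ changes: take a chain $\emptyset=L_0\subsetneq\dots\subsetneq L_N$ in the class, and present each language in turn until it is conjectured.

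Fix a word $w$. For a pattern $x$, let $F(x)$ be the least $t$ such that $x$ occurs in the first $t$ letters of $w$. Let $B(x)$ be the greatest $t\le|w|$ such that $x$ occurs after the first $t$ letters. These are $\infty$ and $-\infty$ if $x$ does not occur, and $0$ and $|w|$ for the empty pattern. For the concatenation of two patterns,

$$(x,z)\sqsubseteq w\iff F(x)\le B(z).\tag{1}$$

If $y$ is a single part, $F(x,y)$ is the end of the first occurrence of $y$ lying wholly after position $F(x)$.

Leftmost and rightmost occurrences are standard tools for Simon's congruence (Kátai-Urbán et al., 2012; Fleischer and Kufleitner, 2018).

## 3 Marks and Rankings

This section finds how many distinct values $F$ can take. Fix a vector $\vec p=\langle p_1,\dots,p_j\rangle$ of weight $K$. A pattern has *level* $i$ if it is a $\langle p_1,\dots,p_i\rangle$-pattern. A *level-$i$ mark* of $w$ is a finite value of $F$ on a pattern of level $i$. The only level-0 mark is $0$.

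**Definition 1** A *ranking* $\rho$ assigns a real number to each pattern of levels $1,\dots,j$. A pattern $(x_1,\dots,x_h)$ of level $h$ is *descending* iff, for all $i<i'\le h$ and every factor $y$ of $x_{i'}$ of length $p_i$,

$$\rho(x_1,\dots,x_{i-1},y)<\rho(x_1,\dots,x_{i-1},x_i).$$

Let $T_{\vec p}(q)$ be the largest number of descending patterns of level $j$ under any ranking over $q$ letters. The *density* of $\vec p$ is $\delta(\vec p)=\sup_q T_{\vec p}(q)/q^K$.

**Lemma 1** The density satisfies $1/K!\le\delta(\vec p)\le1$, and for all $q$,

$$\Big(1-\tbinom K2/q\Big)\delta(\vec p)\le T_{\vec p}(q)/q^K\le\delta(\vec p).$$

**Proof:** Take an optimal ranking over an alphabet of $n$ letters. Map $\Sigma$ into that alphabet uniformly at random, and give each pattern the rank of its image. A pattern whose image is descending is itself descending. At least $(1-\binom K2/q)q^K$ patterns of level $j$ have no repeated letter, and each of these has a uniformly distributed image. Taking expectations gives

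$$T_{\vec p}(q)/q^K\ge\Big(1-\tbinom K2/q\Big)T_{\vec p}(n)/n^K.$$

As $n$ is arbitrary, the stated inequalities follow.

For the lower bound on $\delta$, order the letters and rank each pattern by the largest letter of its last part. Every pattern whose letters strictly decrease is descending, so $T_{\vec p}(q)\ge\binom qK$. □

Since $T_{\vec p}(q)$ can be found by finite search, Lemma 1 determines $\delta(\vec p)$ to any precision.

**Lemma 2** Every word has at most $\delta(\vec p)q^K+O(q^{K-1})$ level-$j$ marks.

**Proof:** Let $t$ be a level-$j$ mark. For $0\le i\le j$, let $t_i$ be the largest level-$i$ mark with

$$t_i\le t-(p_{i+1}+\dots+p_j).\tag{2}$$

Such marks exist, as the initial segments of any pattern with $F=t$ show. Note that $t_0=0$ and $t_j=t$. For $i\ge1$, let $x_i$ be the factor of length $p_i$ ending at $t_i$.

We claim that $F(x_1,\dots,x_i)=t_i$. Extending a pattern with $F=t_{i-1}$ by the next $p_i$ letters shows that $t_{i-1}+p_i$ is a level-$i$ mark. It obeys the bound (2), so $t_{i-1}\le t_i-p_i$. Since $t_i$ is a mark, it ends the first occurrence of $x_i$ after some level-$(i-1)$ mark $s\le t_i-p_i$. Maximality gives $s\le t_{i-1}$. Hence this occurrence is also the first after $t_{i-1}$, and the claim follows by induction.

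Thus distinct marks $t$ give distinct patterns $x=(x_1,\dots,x_j)$. Use $F$ as a ranking, with $|w|+1$ in place of $\infty$. At most $\delta(\vec p)q^K$ of the patterns $x$ are descending.

If $x$ is not descending, there are $i<i'$ and a factor $y$ of $x_{i'}$ of length $p_i$ with $s=F(x_1,\dots,x_{i-1},y)\ge t_i$. Also $s\le t$, because $x_{i'}$ occurs between $t_{i-1}$ and $t$. If $s=t_i$, then $y=x_i$ and $x$ repeats a letter. There are $O(q^{K-1})$ such patterns. If $s>t_i$, then $s$ violates (2), so $t-K<s\le t$. There are $O(q^{K-1})$ marks $s$ of levels below $j$, and hence $O(q^{K-1})$ such $t$. □

Conversely, any ranking can be turned into a word in which each descending pattern has its own mark.

**Definition 2** Fix a ranking over $A\subseteq\Sigma\setminus\{\bullet\}$.

1. The descending patterns form a tree, rooted at the empty pattern, in which a node's parent is obtained by deleting its last part. Nodes of level $j$ are *full*.
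2. A *listing* is a preorder traversal of the non-root nodes in which siblings below level $j$ come in nondecreasing order of rank. Full siblings may come in any order.
3. The *token* of a node is its last part followed by $\bullet$.

**Lemma 3** Write the tokens of a listing in order, with arbitrary words over $\Sigma\setminus A$ before, between and after them. In the resulting word, $F(x)$ is the position just before the $\bullet$ in the token of $x$, for every listed node $x$.

**Proof:** Use induction on the level, and write $x=(x',y)$. Every occurrence of $y$ lies within one token. So it suffices to show that $y$ occurs in no token strictly between those of $x'$ and $x$ (or before that of $x$, if $x'$ is the root).

These tokens belong to earlier siblings $(x',y')$ and their descendants. A sibling's token does not contain $y$, since $y'\ne y$ and $|y'|=|y|$. Suppose the token of a proper descendant of $(x',y')$ contains $y$. That descendant is descending, so $\rho(x',y)<\rho(x',y')$. The siblings are then below level $j$, and this contradicts their order. □

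Lemmas 1–3 show that the largest number of level-$j$ marks is $\delta(\vec p)q^K+O(q^{K-1})$. This is an asymptotic counterpart, for all vectors, of the tight bound $\binom{q+K}{K}-1$ of Masopust and Thomazo (2015) on the depth of minimal automata for $K$-Piecewise Testable languages.

## 4 Counting Blocks

Fix $\vec v$ of weight $k$. A coordinate $c=v_j$ is *central* if the weights $l$ to its left and $r$ to its right are both at most $k/2$. The first coordinate at which the running sum reaches $k/2$ is central. After reversing $\vec v$ if necessary, $l\le r\le l+c$. Put

$$d=l+c,\qquad \vec p=\langle v_1,\dots,v_j\rangle,\qquad \vec s=\langle v_{j+1},\dots,v_m\rangle.$$

This $d$ is the number described in §1.

**Definition 3** The vector $\vec v$ is *centered* if $r=l$, *skew* if $l<r<d$, and *split* if $r=d$.

A split vector has two central coordinates, one on each side of an even cut. Any other vector has exactly one. So the type does not depend on any choice.

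The idea of the upper bound is that a block is determined by the places of the marks for $\vec p$ among the values of $B$ on $\vec s$-patterns. There are on the order of $q^l$ marks ending in a given part, and they fall among $q^r$ values. So each mark has on the order of $q^{r-l}$ places to go.

**Lemma 4** If $\vec v$ is centered or skew, then

$$\log N_{\vec v}(q)\le(r-l)\,\delta(\vec p)\,q^d\log q+O(q^d).$$

If $\vec v$ is split, the same holds with $v_{j+1}\,\delta(\mathrm{rev}(\vec s))\,q^d\log q$ added on the right.

**Proof:** Let $D\le q^d$ be the largest number of level-$j$ marks for $\vec p$ in any word. Given $w$, sort the patterns of level $j-1$ by increasing $F$ as $x^1,\dots,x^{q^l}$. Sort the $\vec s$-patterns by increasing $B$ as $z^1,\dots,z^{q^r}$. Break ties by a fixed rule.

The *record* of a level-$j$ mark $t$ is the triple $(y,\alpha,\beta)$. Here $y$ is the factor of length $c$ ending at $t$, $\alpha$ counts the $x^a$ with $F(x^a)\le t-c$, and $\beta$ counts the $z^b$ with $B(z^b)<t$.

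Then $(x^a,y,z^b)\sqsubseteq w$ iff there is a record $(y,\alpha,\beta)$ with $a\le\alpha$ and $b>\beta$. Such a record exhibits an occurrence, and for the converse take $t=F(x^a,y)$ in (1). So the two sorted lists and the set of records determine the block of $w$.

Both $\alpha$ and $\beta$ are nondecreasing in $t$. Hence the records can be recovered from the multiset of pairs $(y,\alpha)$ and the multiset of pairs $(y,\beta)$, by matching them in increasing order for each $y$. A set of size $U$ has $\binom{U+D}{D}$ multisets of size at most $D$. For the first multiset $U\le2q^d$, which contributes $O(q^d)$ to the logarithm. For the second $U\le2q^{c+r}$, which contributes at most

$$D\log\frac{3e\,q^{c+r}}{D}=(r-l)D\log q+D\log\frac{3e\,q^d}{D}\le(r-l)\,\delta(\vec p)\,q^d\log q+O(q^d)$$

by Lemma 2.

The list of the $x^a$ contributes at most $\log(q^l!)=O(q^d)$. If $r<d$, the same is true of the list of the $z^b$. This settles the centered and skew cases.

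For the split case we count lists more carefully. The value $F(x^a,y)$ is the first mark whose record has part $y$ and $\alpha\ge a$, or $\infty$ if there is none. So the order of all $\vec p$-patterns under $F$, including ties, is determined by three things: the list of the $x^a$, the nondecreasing sequence of the $\alpha$, and the sequence of the $y$. The number of such orders is therefore at most

$$q^l!\,\binom{q^l+1+D}{D}\,q^{cD},$$

whose logarithm is at most $c\,\delta(\vec p)q^d\log q+O(q^d)$. Now apply this bound to the reversed word and to $\mathrm{rev}(\vec s)$, which has weight $d$ and last coordinate $v_{j+1}$. It shows that the list of the $z^b$ contributes at most the stated extra term plus $O(q^d)$. □

For the lower bound, a few letters are set aside to build a ruler. The tokens of a listing are placed along the ruler, and their places can be read back from the patterns which occur.

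**Lemma 5** Suppose $r>0$. Let $A,A'\subseteq\Sigma\setminus\{\bullet\}$ be disjoint and nonempty, and suppose

$$R=\big\lfloor T_{\mathrm{rev}(\vec s)}(|A'|)\,/\,|A|^l\big\rfloor\ge1.$$

Then there are $R^{T_{\vec p}(|A|)}$ words over $A\cup A'\cup\{\bullet\}$, any two of which are distinguished by a $\vec v$-pattern whose last letter is in $A'$.

**Proof:** Take a listing for an optimal ranking for $\mathrm{rev}(\vec s)$ over $A'$, and write its tokens backwards, letter by letter. This sequence of reversed tokens is the *ruler*. The reverses of its full nodes are $\vec s$-patterns. Call them $z^1,z^2,\dots$ in the left-to-right order of their tokens. There are at least $R|A|^l$ of them.

Take also a listing for an optimal ranking for $\vec p$ over $A$. Let $x^1,x^2,\dots$ be its nodes of level $j-1$ in order (just the root if $j=1$). There are at most $|A|^l$ of them.

Let $g$ be any function from the $T_{\vec p}(|A|)$ full nodes to $\{1,\dots,R\}$. Reorder full siblings by $g$, and give the full node $(x^a,y)$ the number $(a-1)R+g(x^a,y)$. These numbers never decrease along the listing. So its tokens can be merged with the ruler in such a way that a full node numbered $i$ falls before the token of $z^i$ and, if $i>1$, after that of $z^{i-1}$. Call the result $w_g$.

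Lemma 3 applies to the listing over $A$ in $w_g$, and to the listing over $A'$ in the reverse of $w_g$. By (1),

$$(x^a,y,z^i)\sqsubseteq w_g\iff i\ge(a-1)R+g(x^a,y).$$

Hence these patterns determine $g$. □

**Theorem 1** If $\vec v$ is centered, then $\log N_{\vec v}(q)=\Theta(q^d)$. Otherwise

$$\log N_{\vec v}(q)=C_{\vec v}\,q^d\log q+O(q^d\log\log q),$$

where

$$C_{\vec v}=\begin{cases}(r-l)\,\delta(\vec p)&\text{if $\vec v$ is skew,}\\ v_j\,\delta(\vec p)+v_{j+1}\,\delta(\mathrm{rev}(\vec s))&\text{if $\vec v$ is split.}\end{cases}$$

**Proof:** The upper bounds are Lemma 4, since $r-l=v_j$ for a split vector.

Let $\vec v$ be centered. If $r=0$, then $\vec v=\langle k\rangle$. Any nonempty subset of $(\Sigma\setminus\{\bullet\})^k$ can be written out with separators, and different subsets give different blocks. Together with the trivial upper bound, this gives $\log N_{\vec v}(q)\sim q^k\log2$. If $r>0$, use Lemma 5 with $|A'|=\lfloor q/3\rfloor$ and $|A|=\lfloor\varepsilon q\rfloor$. By Lemma 1, a small fixed $\varepsilon>0$ gives $R\ge2$ for large $q$, and $T_{\vec p}(|A|)=\Omega(q^d)$.

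Otherwise, divide $\Sigma\setminus\{\bullet\}$ into $A,A',A''$ with $|A'|=|A''|=\lfloor q/\log q\rfloor$. By Lemma 1,

$$\log R\ge(r-l)\log q-O(\log\log q),\qquad T_{\vec p}(|A|)\ge\delta(\vec p)q^d-O(q^d/\log q).$$

So Lemma 5 gives a set $W$ of words with

$$\log|W|\ge(r-l)\,\delta(\vec p)\,q^d\log q-O(q^d\log\log q).$$

This settles the skew case.

If $\vec v$ is split, also apply Lemma 5 to $\mathrm{rev}(\vec v)$, with central coordinate $v_{j+1}$ and alphabets $A,A''$. Reversing the words obtained gives a set $W'$ with

$$\log|W'|\ge v_{j+1}\,\delta(\mathrm{rev}(\vec s))\,q^d\log q-O(q^d\log\log q).$$

Its words are distinguished by $\vec v$-patterns whose first letter is in $A''$.

Let $w\in W$ and $w'\in W'$. A pattern ending in a letter of $A'$ occurs in $ww'$ iff it occurs in $w$. A pattern beginning with a letter of $A''$ occurs in $ww'$ iff it occurs in $w'$. So the words $ww'$ lie in $|W||W'|$ different blocks. □

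In particular, one gap placed as near the middle as possible lowers the exponent from $k$ to $\lceil k/2\rceil$, and further gaps never lower it again.

## 5 Split and skew examples

This section evaluates the density, and hence $C_{\vec v}$, for two families.

### 5.1 Nonincreasing vectors

**Lemma 6** If $\vec p$ is nonincreasing and has $m_t$ coordinates equal to $t$, then $\delta(\vec p)=1/\prod_t m_t!$.

**Proof:** Definition 1 compares only parts of equal length, and these form consecutive runs. In a descending pattern the parts in a run are distinct. Their order is determined by their set and by the earlier runs, since each must outrank all that remain. Thus $T_{\vec p}(q)\le\prod_t\binom{q^t}{m_t}$. Equality holds when the rank is an injective function of the last part. □

**Corollary 1** If $\vec v$ has $2m$ coordinates, all equal to $c$, then

$$\log N_{\vec v}(q)\sim\frac{2c}{m!}\,q^{cm}\log q.$$

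In a word of length at least $k$, every shorter subsequence extends to one of length $k$. So for $c=1$ the blocks are those of the $2m$-Piecewise Testable languages, and their constant is $2/m!$.

### 5.2 Vectors with few coordinates

**Lemma 7** If $a\le b$, then $\delta(\langle a,b\rangle)=a/(a+b)$.

**Proof:** Rank words of length $a$ by their largest letter. Among patterns without repeated letters, a fraction $a/(a+b)$ have their largest letter in the first part, and these are descending. This gives the lower bound.

The upper bound uses the circle method of Katona (1972). His lemma states that on a circle of at least $2a$ points, a pairwise intersecting family of arcs of $a$ consecutive points has at most $a$ members.

Write a word of length $a+b$ around a circle. Each rotation is a pattern whose first part occupies an arc of $a$ points. Suppose two descending rotations had disjoint arcs. Then the first part of each would be a factor of the second part of the other, and each would outrank the other. So at most $a$ rotations are descending. Summing over all words gives $(a+b)T_{\langle a,b\rangle}(q)\le a\,q^{a+b}$. □

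Lemmas 6 and 7 give $C_{\vec v}$ exactly for every skew or split vector with at most three coordinates.

**Example 1** If $a>b$, then $\log N_{\langle a,b\rangle}(q)\sim b\,q^a\log q$.

**Example 2** The vector $\langle2,3,3\rangle$ is skew, with $l=2$ and $c=r=3$. So $\log N\sim\frac25q^5\log q$.

**Example 3** Heinz's example $\langle3,2,1\rangle$ is split, with $\vec p=\langle3\rangle$ and $\mathrm{rev}(\vec s)=\langle1,2\rangle$. So $\log N\sim\frac{11}{3}q^3\log q$, although there are $q^6$ patterns.

## 6 Centered examples

For a centered vector each mark carries a bounded amount of information on average, and the constant depends on exactly how first and last occurrences interleave. This section finds it for $\langle1,c,1\rangle$. The case $c=1$ is that of the 3-Piecewise Testable languages.

A string $\sigma$ of $n$ signs $+,-$ has $n+1$ *gaps*, counting both ends. A *labelling* puts a bit in each gap so that, from left to right, the bit never rises across a $+$ and never falls across a $-$. Let $Z(\sigma)$ count the labellings, and let $\Delta(\sigma)$ be the number of plus signs less the number of minus signs.

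Exchanging the two signs preserves $Z$, and passing to a factor cannot increase it. Also

$$Z(\sigma\tau)\le Z(\sigma)Z(\tau)\le Z(\sigma{+}{-}\tau),\tag{3}$$

where the second inequality comes from putting $0$ between the two new signs. By the first inequality the limit

$$P(\theta)=\lim_{n\to\infty}\frac1n\max_{|\sigma|=n}\big(\log Z(\sigma)+\theta\Delta(\sigma)\big)$$

exists. Counting labellings with transfer matrices shows that $e^{P(\theta)}$ is the joint spectral radius of

$$e^{\theta}\begin{pmatrix}1&0\\1&1\end{pmatrix}\quad\text{and}\quad e^{-\theta}\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Up to scaling, this is the family in which Blondel et al. (2003) and Hare et al. (2011) found counterexamples to the finiteness conjecture. Their results are not needed here.

For $\theta\ge0$,

$$P(\theta)=\sup_\sigma\Lambda_\sigma(\theta),\qquad\Lambda_\sigma(\theta)=\frac{\log Z(\sigma)+\theta|\Delta(\sigma)|}{|\sigma|+2},\tag{4}$$

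with the supremum over nonempty $\sigma$. To see this, assume $\Delta(\sigma)\ge0$ by exchanging signs. Applying (3) to the powers of $\sigma{+}{-}$ gives $P\ge\Lambda_\sigma$, and long maximizing strings give the reverse inequality for the supremum.

By (4), $P$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, and $P(\theta)\ge\Lambda_+(\theta)=(\theta+\log3)/3$. So the following numbers are finite and positive:

$$J_c=\int_0^\infty P(\theta)^{-1-1/c}\,d\theta,\qquad\gamma_c=\frac{2}{c+1}\Big(\frac{c}{J_c}\Big)^c.$$

The first step is to reduce the count of blocks to a problem about signs.

**Definition 4** A *scheme* is a string $\sigma$ of signs, each owned by a letter, in which every letter used owns exactly one $+$ and one later $-$.

1. A word $y$ of length $c$ over the letters used is *live* iff every $+$ of its letters precedes every $-$ of its letters.
2. For live $y$, $\sigma^y$ is the factor strictly between the last of those plus signs and the first of those minus signs.
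3. The *value* of the scheme is $\sum_{y\text{ live}}\log Z(\sigma^y)$. The largest value of a scheme on at most $q$ letters is $V(q)$.

**Lemma 8** $V(q-1)\le\log N_{\langle1,c,1\rangle}(q)\le V(q)+O(q\log q)$.

**Proof:** For the upper bound, call the first and last occurrences of letters in $w$ *special*. Writing $+$ for a first occurrence, $-$ for a last, and $+-$ for a sole occurrence gives a scheme. For a gap $i$, let $E_i$ be the set of pairs of letters $(x,z)$ such that the $+$ of $x$ precedes the gap and the $-$ of $z$ follows it.

For live $y$, give a gap $i$ of $\sigma^y$ the bit $1$ iff $(x,y,z)\sqsubseteq w$ for all $(x,z)\in E_i$. The set $E_i$ grows across a $+$ and shrinks across a $-$, so this is a labelling.

Now $(x,y,z)\sqsubseteq w$ iff an occurrence of $y$ lies strictly between the first $x$ and the last $z$. If that occurrence contains no special position, then $y$ is live and the occurrence lies in a gap $i$ of $\sigma^y$ with bit $1$ and $(x,z)\in E_i$.

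At most $2cq$ occurrences of factors of length $c$ contain a special position. For each, note the factor and the numbers of signs strictly before and strictly after it. These notes, the scheme and the labellings determine the block of $w$. The notes and the scheme take $O(q\log q)$ bits, and there are at most $e^{V(q)}$ choices of labellings.

For the lower bound, take a scheme over $\Sigma\setminus\{\bullet\}$ and any labelling of each $\sigma^y$. Replace each sign by its owner followed by $\bullet$. For each live $y$, insert $y\bullet$ in the gaps of $\sigma^y$ with bit $1$. The signs remain the first and last occurrences of their owners.

Consider a gap $i$ of $\sigma^y$. Let $x$ own the nearest $+$ to its left, and let $z$ own the nearest $-$ to its right. The signs strictly between these two lie in $\sigma^y$, so none belongs to a letter of $y$. Those left of gap $i$ are all $-$, and those right of it are all $+$. Hence if gap $i$ has bit $0$, so does every gap between the two signs. It follows that $(x,y,z)$ occurs iff gap $i$ has bit $1$. Different choices of labellings therefore give different blocks. □

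The *height* of a gap is the number of letters whose $+$ precedes it and whose $-$ follows it. Greater height keeps more words live, but climbing quickly leaves few labellings. The next proof finds the best compromise.

**Theorem 2** For every $c\ge1$, $\log N_{\langle1,c,1\rangle}(q)\sim\gamma_c\,q^{c+1}$.

**Proof:** By Lemma 8 it suffices to show that $V(q)\sim\gamma_cq^{c+1}$.

*Upper bound.* Let $n=\lceil\sqrt q\rceil$, and cut an optimal scheme into at most $2q/n+1$ pieces $\sigma_i$ of length at most $n$. Let $h_i$ be the smaller of the heights at the two ends of $\sigma_i$, and let $\Delta_i=|\Delta(\sigma_i)|$. The piece $\sigma_i$ lies inside $\sigma^y$ for at most $h_i^c$ words $y$. Each $\sigma^y$ consists of whole pieces and at most two partial ones, so (3) gives

$$V(q)\le\sum_ih_i^c\log Z(\sigma_i)+O(nq^c).$$

Let $H\le q$ be the largest height at an end of a piece. If $H=0$ we are done. Otherwise put $\mu=H^cP(0)$ and $\eta(\theta)=(\mu/P(\theta))^{1/c}$. The function $\eta$ is continuous and nonincreasing, with $\eta(0)=H$ and limit $0$.

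For $h_i>0$, let $\theta_i$ be the largest $\theta$ with $\eta(\theta)\ge h_i$. Then $h_i^cP(\theta_i)\le\mu$, so by (4),

$$h_i^c\log Z(\sigma_i)\le(n+2)\mu-\theta_ih_i^c\Delta_i.$$

Since $\theta_i$ is the length of the set $\{\theta\ge0:h_i\le\eta(\theta)\}$, summing gives

$$V(q)\le2q\mu-\int_0^\infty\sum_{i:\,h_i\le\eta(\theta)}h_i^c\Delta_i\;d\theta+O(q^{c+1/2}).$$

The height goes from $0$ to $H$ and back, so the intervals $[h_i,h_i+\Delta_i]$ cover $[0,H]$ at least twice. An interval containing a point $h\le\eta$ has $(h-n)_+\le h_i\le\eta$. The inner sum is therefore at least

$$2\int_0^\eta(h-n)_+^c\,dh=\frac{2}{c+1}(\eta-n)_+^{c+1}\ge\frac{2}{c+1}\eta^{c+1}-2\sqrt n\,\eta^{c+1/2}.$$

The last step uses the mean value theorem and $\min(n,\eta)\le\sqrt{n\eta}$.

Since $P^{-1-1/(2c)}$ is integrable, $\int\eta^{c+1/2}d\theta=O(q^{c+1/2})$. Hence

$$V(q)\le2q\mu-\frac{2J_c}{c+1}\mu^{1+1/c}+O(q^{c+3/4}).$$

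The first two terms are greatest at $\mu=(cq/J_c)^c$, where they total $\gamma_cq^{c+1}$.

*Lower bound.* Let $Q$ be the maximum of finitely many of the functions $\Lambda_\sigma$, with each $\Delta(\sigma)\ge0$ and with $\Lambda_+$ among them. Put $J=\int_0^\infty Q^{-1-1/c}d\theta$. By (4) and dominated convergence, $J$ can be made arbitrarily close to $J_c$. Constants below may depend on $Q$. Define

$$u(\theta)=\frac1J\int_\theta^\infty Q(t)^{-1-1/c}dt,\qquad h(\theta)=\frac cJ\,Q(\theta)^{-1/c}.$$

Both tend to $0$ at infinity, $u(0)=1$, and $h'=Q'u'$ away from the corners of $Q$.

The half-line splits into finitely many intervals, on each of which $Q$ is a single $\Lambda_\sigma$. Go through these intervals from right to left. For the interval with ends $a<b\le\infty$, write $\lfloor q(u(a)-u(b))/(|\sigma|+2)\rfloor$ copies of $\sigma{+}{-}$.

In this stretch the height grows at the mean rate $\Delta(\sigma)/(|\sigma|+2)=Q'$. So the height near position $qu(\theta)$ is $qh(\theta)+O(1)$. The sum of $\log Z(\sigma)$ over the copies grows at the mean rate $\log Z(\sigma)/(|\sigma|+2)=Q-\theta Q'$.

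Next write the same stretches in the opposite order, with the signs in each $\sigma$ exchanged. The height returns to $0$ along the mirror image of its ascent, up to $O(1)$. Finally, add a constant number $C$ of plus signs at the front and of minus signs at the end, so that no height is negative. Matching each $-$ with an earlier unmatched $+$ gives a scheme on at most $q+C$ letters.

A copy of $\sigma$ starting at height $t$ lies in the factor belonging to $y$ for at least $(t-|\sigma|)_+^c$ live words $y$. Consecutive copies are separated by $+-$, so by (3) their contributions to the value add. Therefore

$$\begin{aligned}V(q+C)&\ge2q^{c+1}\int_0^\infty h^c\,(Q-\theta Q')\,|u'|\,d\theta-O(q^c)\\&=\frac2J\Big(\frac cJ\Big)^cq^{c+1}\int_0^\infty(Q-\theta Q')\,Q^{-2-1/c}\,d\theta-O(q^c).\end{aligned}$$

Integration by parts gives $\int_0^\infty\theta Q'Q^{-2-1/c}d\theta=cJ/(c+1)$, so the last integral equals $J/(c+1)$. Thus $\liminf V(q)/q^{c+1}\ge\frac{2}{c+1}(c/J)^c$. Letting $J\to J_c$ finishes the proof. □

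**Corollary 2** The number $N$ of blocks for the 3-Piecewise Testable languages satisfies

$$\log N\sim q^2\Big/\int_0^\infty\frac{d\theta}{P(\theta)^2}.$$

A rough numerical integration puts this constant near $0.285$. Theorems 1 and 2, with the estimate for $\langle k\rangle$ in §4, give the leading term for every vector of weight at most 4. Table 1 shows weights 3 and 4.

| $\vec v$ | Type | Leading term of $\log N_{\vec v}(q)$ |
|---|---|---|
| $\langle3\rangle$ | centered | $q^3\log2$ |
| $\langle2,1\rangle$ | skew | $q^2\log q$ |
| $\langle1,1,1\rangle$ | centered | $\gamma_1q^2$ |
| $\langle4\rangle$ | centered | $q^4\log2$ |
| $\langle3,1\rangle$ | skew | $q^3\log q$ |
| $\langle1,2,1\rangle$ | centered | $\gamma_2q^3$ |
| $\langle2,2\rangle$ | split | $4q^2\log q$ |
| $\langle2,1,1\rangle$ | split | $\frac52q^2\log q$ |
| $\langle1,1,1,1\rangle$ | split | $q^2\log q$ |

Table 1: The vectors of weights 3 and 4, up to reversal.

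## 7 Conclusion and open questions

Generalized subsequence functions of the same weight have equally many patterns, but their testable classes differ greatly in how many examples they require. The most even cut of the vector fixes the exponent of $\log N$, and a logarithmic factor appears exactly when the vector is not centered. The leading constant has been found for all skew and split vectors, and for centered vectors with $l\le1$.

For centered vectors with $l\ge2$, only the order of growth is proved. It is open whether $\log N_{\vec v}(q)/q^d$ converges for them. This case includes the $k$-Piecewise Testable languages for odd $k\ge5$.

It is also open whether every density $\delta(\vec p)$ is rational. The ranking used in Lemma 7 is not optimal in general. For $\langle2,2,3\rangle$, ranking by the largest letter of the last part makes a limiting fraction $4/35$ of the patterns descending, while ranking by the smallest letter gives $5/42$.

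Finally, these results count examples without limiting their length, and the words built in §4 are far longer than those of natural languages. For linguistic applications it would be useful to know how many blocks contain a word of a given length.
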